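# A Cube-Root Threshold for Sampler Accuracy in Constrained Maximum Entropy Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** X-MEN (Ding and Xue, 2022) learns a reward under combinatorial constraints from a sampler whose probabilities are correct within a factor $\delta$. Its analysis asserts that a constant $\delta$ suffices to reach the optimal likelihood. We determine the accuracy that is needed for trajectories of length $n$, allowing the sampler to restart from any partial trajectory. If $\ln\delta\le n^{-1/3-\gamma}$, a new algorithm reaches the optimum with polynomially many calls. If $n^{-1/3+\gamma}\le\ln\delta\le1$, every algorithm with at most $\exp(n^{\gamma/4})$ calls has worst-case excess loss at least $(1-o(1))\frac{\delta-1}{\delta+1}\ln\delta$, and plain gradient descent attains this floor. The same threshold governs black-box reductions from approximate counting to approximate sampling.

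## 1 INTRODUCTION

Maximum entropy inverse reinforcement learning (IRL) fits a reward by matching the expected features of a trajectory distribution to those of the demonstrations (Ziebart et al., 2008). Constraints that couple many time steps make this expectation hard to compute. X-MEN estimates it by XOR-Sampling (Ermon et al., 2013), which returns each trajectory with the correct probability up to a factor $\delta$. Theorem 3 of Ding and Xue (2022) states that, for $\delta\le\sqrt2$, enough iterations and samples make the excess loss arbitrarily small.

Averaging does not remove bias, so gradient descent cannot have this property for every such sampler. A better learner might. It knows the weight of each trajectory, and it can restart the sampler from any prefix. Moreover, Sinclair and Jerrum (1989) showed that crude *counts* for all prefixes can be refined to any accuracy.

We determine when crude *samples* can be refined in this way. Our contributions are as follows.

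- We identify the error floor $\kappa(\delta)=\frac{\delta-1}{\delta+1}\ln\delta$ and show that gradient descent reaches it.
- We remove the floor with polynomially many calls when $\ln\delta$ is polynomially smaller than $n^{-1/3}$. The classical reduction needs about $n^{-1}$, and importance sampling needs about $n^{-1/2}$.
- We prove that the exponent $1/3$ is optimal. Above the threshold, no efficient learner lowers the floor by any constant fraction.

## 2 INVERSE REINFORCEMENT LEARNING WITH AN APPROXIMATE SAMPLER

### 2.1 Constrained Maximum Entropy IRL

We use deterministic dynamics and two actions. A trajectory $\tau$ consists of a start state in $\mathcal S$ and a string in $\{0,1\}^n$. The set $C$ contains the trajectories that satisfy the constraints. The features $f(\tau)$ are known, with $\|f(\tau)\|_2\le F$, and $\bar f$ is their average over the demonstrations. The model and its negative log likelihood are

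$$P_\theta(\tau)=\frac{e^{\theta\cdot f(\tau)}I_C(\tau)}{Z_\theta},\qquad L(\theta)=\ln Z_\theta-\theta\cdot\bar f .$$

We assume that $L$ has a minimizer $\theta^*$ and write $OPT=L(\theta^*)$.

### 2.2 Samplers with Multiplicative Error

A call to a *$\delta$-sampler* specifies $\theta$ and a possibly empty prefix $v$. If $v$ has no feasible completion, the sampler says so. Otherwise it returns an independent draw from a law $Q_{\theta,v}$ with

$$\delta^{-1}P_\theta(\tau\mid v)\le Q_{\theta,v}(\tau)\le\delta P_\theta(\tau\mid v)\quad\text{for all }\tau .$$

This is the XOR-Sampling guarantee used by Ding and Xue, with the prefix as an extra constraint. X-MEN itself uses only the empty prefix.

A *learner* sees the features and demonstrations, and otherwise accesses $C$ only through these calls. A call with a complete trajectory tests feasibility. Throughout, $\varepsilon=\ln\delta$, so $\kappa(\delta)=\varepsilon\tanh(\varepsilon/2)$. The constant $\gamma>0$ is fixed and $n$ is sufficiently large.

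## 3 THE CUBE-ROOT THRESHOLD

With deterministic dynamics and signs chosen to descend $L$, the X-MEN update is $\theta_{k+1}=\theta_k-\eta g_k$. Here $g_k$ is the mean feature vector of a batch from the sampler minus that of a random batch of demonstrations.

**Theorem 1.** For every $\delta\ge1$, the average $\bar\theta$ of $\theta_0,\dots,\theta_{K-1}$ satisfies

$$\mathbb E L(\bar\theta)-OPT\le\kappa(\delta)+\frac{\|\theta_0-\theta^*\|_2^2}{2\eta K}+2\eta F^2 .$$

The next two theorems decide when the first term can be improved. All proofs are in the appendix.

### 3.1 Convergence to the Optimum Below the Threshold

**Theorem 2.** Suppose $\varepsilon\le n^{-1/3-\gamma}$. Given $\alpha>0$ and a bound $\Lambda\ge\|\theta^*\|_2$, a learner finds $\hat\theta$ with $L(\hat\theta)-OPT\le\alpha$ with probability at least $0.9$. It uses $n^{O(1+1/\gamma)}\,\mathrm{poly}(|\mathcal S|,F,\Lambda,1/\alpha)$ calls.

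Let $p$ be the true next-action policy, $q$ its estimate from the sampler, and $m=(p+q)/2$. Under $m$, the first- and second-order terms in the mean of $\ln(p/q)$ cancel. Hence $\mathbb E_m[\theta\cdot f(\tau)-\ln q(\tau)]$ is within $O(n\varepsilon^3)$ of the log partition function.

The main difficulty is that simulating $m$ requires many restarts, each of which adds bias. Algorithm 1 reduces this bias in rounds. It maintains a policy $g$ that approaches $p$.

> **Algorithm 1: Estimating all log partition functions**
>
> 1. Estimate $q$ and set $g=q$.
> 2. Repeat $O(1+1/\gamma)$ times:
>    - Define estimates $\hat V$ by recursion (1) in Appendix B.
>    - Give $g$ the log-odds $\hat V(v1)-\hat V(v0)$ at each prefix $v$, clipped to within $O(\varepsilon)$ of those of $q$.
> 3. Return the last $\hat V$.
>
> All values are computed on demand by Monte Carlo and stored.

### 3.2 No Improvement Above the Threshold

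**Theorem 3 (main).** There is an absolute constant $c>0$ such that the following holds for $n^{-1/3+\gamma}\le\varepsilon\le1$. For every learner making at most $\exp\big(c(n\varepsilon^3)^{1/9}\big)$ calls, there are an instance and a $\delta$-sampler on which, with probability $1-o(1)$,

$$L(\hat\theta)-OPT\ge(1-o(1))\,\kappa(\delta).$$

The numbers of start states, features and demonstrations are polynomial in $n$, as are $F$ and $\|\theta^*\|_2$.

In particular, the convergence bound stated for X-MEN does not follow from the sampler guarantee for any fixed $\delta\in(1,\sqrt2]$. Theorem 3 makes no claim about the bias of a particular implementation of XOR-Sampling.

In the construction, the logarithm of the number of feasible completions follows a hidden random walk. The walk drifts down when the learner chooses actions and up when the sampler does. Long runs of either kind can be detected by the constraint. Short runs require frequent restarts, and each restart lets the sampler push the walk. In both cases the walk can be driven to a barrier, where its initial position is forgotten.

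**Corollary 4.** Consider estimating $|C|$, for $C\subseteq\{0,1\}^n$, from a $\delta$-sampler for uniform completions of prefixes. If $\varepsilon\le n^{-1/3-\gamma}$, relative error $\alpha$ is achievable with $\mathrm{poly}(n,1/\alpha)$ calls. If $\varepsilon\ge n^{-1/3+\gamma}$, even a factor of $2$ requires $\exp(n^{\Omega(1)})$ calls. Both statements refer to success probability $2/3$.

## 4 RELATED WORK

The closest earlier results concern self-reducible counting problems. Jerrum, Valiant and Vazirani (1986) estimate a count as a product of $n$ marginals, which tolerates $\varepsilon$ of order $1/n$. Combining this with Sinclair and Jerrum (1989) gains a logarithmic factor. A routine second-moment bound for sequential importance sampling (Knuth, 1975) reaches about $n^{-1/2}$. The last step of our algorithm is the Sinclair–Jerrum walk, which Rohatgi et al. (2025) also use for weighted sequences.

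Zhu and Lu (2026) show that reward models with Bellman error $O(1/n)$ permit efficient sampling, and prove exponential lower bounds for constant error. Their oracle is only locally accurate, whereas ours supplies an accurate complete continuation from every prefix. Chakraborty et al. (2023) and Guo et al. (2026) prove counting lower bounds for SAT oracles and Gibbs samplers, where the issue is cost and not bias. Canonne et al. (2015) correct samplers using structural assumptions on the target.

Theorem 1 combines the Gibbs variational principle (Wainwright and Jordan, 2008) with a standard reverse Pinsker bound (see Binette, 2019). The lower bound uses Doob's $h$-transform, innovation martingales and Doeblin splitting. Its backward evaluation of hidden states resembles coupling from the past (Propp and Wilson, 1996).

## 5 CONCLUSION

For black-box samplers, the accuracy that X-MEN's guarantee requires is $\delta=1+n^{-1/3\pm o(1)}$. With a less accurate sampler, gradient descent already attains the best worst-case loss available to efficient learners. We have not optimized the exponent $1/9$. The lower bound also leaves open what a learner can do if it may add arbitrary state-action rewards outside the given feature class.

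# Appendix

## A Proof of Theorem 1

Let $Q$ be the sampler's law at $\theta_k$. The ratio $r=P_{\theta_k}/Q$ lies in $[1/\delta,\delta]$ and has $Q$-mean one. By convexity, $\mathrm{KL}(Q\|P_{\theta_k})=\mathbb E_Q[-\ln r]$ is largest when $r=\delta$ with probability $1/(1+\delta)$ and $r=1/\delta$ otherwise. That value is $\kappa(\delta)$. Therefore

$$L(\theta_k)-OPT-(\mathbb E_Qf-\bar f)\cdot(\theta_k-\theta^*)=\mathrm{KL}(Q\|P_{\theta_k})-\mathrm{KL}(Q\|P_{\theta^*})\le\kappa(\delta).$$

The vector $g_k$ has conditional mean $\mathbb E_Qf-\bar f$, and

$$2\eta\, g_k\cdot(\theta_k-\theta^*)\le\|\theta_k-\theta^*\|^2-\|\theta_{k+1}-\theta^*\|^2+4\eta^2F^2 .$$

Take expectations, sum over $k$, and use convexity of $L$. ∎

## B Proof of Theorem 2

Append forced actions to make $n$ a power of two. After decreasing $\gamma$ and enlarging $\varepsilon$, we may assume $\varepsilon=n^{-1/3-\gamma}$ with $\gamma\le1/6$. Put $\beta=n\varepsilon^3$, so that $\varepsilon\le\beta=o(1)$. The symbol $\lesssim$ hides absolute constants.

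Fix $\theta$. A *node* is a nonempty prefix with a feasible completion, and its depth is its number of actions. Let $Z(v)$ be the total weight of its completions, $V=\ln Z$, and $p(a|v)=Z(va)/Z(v)$. For a policy $\pi$, write $\pi(u|v)$ for the probability of reaching $u$ from $v$.

We analyze each Monte Carlo estimate as a table with an independently computed entry at every node. Medians of means make all entries accurate simultaneously, at polynomial cost per entry. Only the entries that are needed are computed.

### B.1 The initial policy

At each node, estimate the sampler's next-action probabilities within $n^{-4}$. Delete actions whose estimate is below $n^{-2}$, and normalize the remaining estimates to obtain $q$.

From any node, deletion removes an $O(1/n)$ fraction of the weight. It therefore suffices to estimate $V$ in the pruned model, which we use until Section B.4. We reject samples that use deleted actions, at an expected cost of $O(1)$ attempts. The resulting sampler $Q_v$ and the policy $q$ satisfy

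$$Q_v/p(\cdot|v)=1+O(\varepsilon),\qquad q(a|v)/p(a|v)=1+O(\varepsilon).$$

Let $m=(p+q)/2$, taken action by action.

**Lemma 1.** For $s\le\varepsilon^{-2}$, we can sample a law $\mu$ on the nodes $s$ steps below $v$ with $\chi^2(\mu\|m(\cdot|v))\lesssim\varepsilon^2+s\varepsilon^3$.

*Proof.* Split the steps into at most $1+s\varepsilon$ pieces of length at most $\lceil1/\varepsilon\rceil$. For each piece, toss a fair coin and follow either $q$ or a fresh sampler call.

Within a piece write $p/m=1+x_t$ and $q/m=1-x_t$. Under $m$, the $x_t$ are martingale differences of size $O(\varepsilon)$. Let $A_t$ and $B_t$ be half the sum and half the difference of $\prod_{i<t}(1+x_i)$ and $\prod_{i<t}(1-x_i)$. Both are $O(1)$, and

$$A_{t+1}=A_t+x_tB_t,\qquad B_{t+1}=B_t+x_tA_t .$$

Thus $\mathbb E_mB_t^2\lesssim\varepsilon$, and then $\mathbb E_m(A_t-1)^2\lesssim\varepsilon^2$. The density of the piece relative to $m$ is the final $A_t$ plus $O(\varepsilon)$, so its second moment is $1+O(\varepsilon^2)$. Multiplying these bounds over the pieces proves the lemma. ∎

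### B.2 One segment

Fix a constant $c_0$ such that the log-odds of $p$ are within $c_0\varepsilon$ of those of $q$ at every node with two actions. Call any policy $g$ with this property a *guide*. Put

$$d(v)^2=\sum_a\frac{(p(a|v)-g(a|v))^2}{g(a|v)}\lesssim\varepsilon^2 .$$

The *energy* of $g$ is the maximum, over starting nodes, of $\mathbb E_m\sum_td(v_t)^2$ along the remaining path.

For a segment of $s\le\varepsilon^{-2}$ steps from $v$, let $w$ be the product of $(q+g)/(2g)$ over its steps. Given estimates $\hat V(u)$ at its possible endpoints, define

$$\hat V(v)=\mathbb E_\mu\big[\hat V(u)-\ln g(u|v)\big]+1-\mathbb E_{Q_v}w. \tag{1}$$

Write $e=\hat V-V$, and let $D=\mathbb E_m\sum_t d(v_t)^2$ over the segment.

**Lemma 2.** We have $e(v)=\mathbb E_me(u)+R(v)$, where

$$|R(v)|\lesssim\varepsilon^2\sqrt s+\varepsilon\sqrt s\,D+\sqrt{\varepsilon^2+s\varepsilon^3}\,\Big(\sqrt D+\sqrt{\mathrm{Var}_m\,e(u)}\Big).$$

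*Proof.* With $H=\ln\frac{p(u|v)}{g(u|v)}$, equation (1) gives

$$e(v)=\mathbb E_\mu[H+e(u)]+1-\mathbb E_{Q_v}w .$$

At one node put $x=p/g-1$, $y=q/g-1$ and $b=\frac12\mathbb E_g[xy]$. Both $x$ and $y$ are $O(\varepsilon)$ and have $g$-mean zero. Also $\mathbb E_gx^2=d^2$, so $|b|\lesssim\varepsilon d$. Since $m=g\,(1+\frac{x+y}2)$,

$$\mathbb E_m\ln(1+x)=b+O(\varepsilon d^2),\qquad \mathbb E_p\frac{q+g}{2g}=1+b. \tag{2}$$

*Replacing $\mu$ by $m$.* Split $H$ into its martingale part and its drift. By (2), $\mathbb E_mH^2\lesssim(1+s\varepsilon^2)D\lesssim D$. By Lemma 1 and Cauchy–Schwarz, the replacement costs at most the last term of the claimed bound.

*Replacing $Q_v$ by $p$.* Under $p$, each factor of $w$ has conditional first and second moments $1+O(\varepsilon^2)$. Hence $\mathbb E_p(w-1)^2\lesssim s\varepsilon^2$, and

$$|\mathbb E_{Q_v}w-\mathbb E_pw|=\big|\mathbb E_p[(Q_v/p-1)(w-1)]\big|\lesssim\varepsilon^2\sqrt s .$$

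*The remaining term.* Let $U_t$ be the product of $\frac pm\cdot\frac{q+g}{2g}$ over the first $t$ steps. Each factor equals $1+\frac{x(1+y)}{2+x+y}$ and has conditional $m$-mean $1+b$. Therefore

$$\mathbb E_pw-1=\mathbb E_mU_s-1=\sum_{t<s}\mathbb E_m[U_tb_t].$$

Splitting $U_t-1$ into martingale part and drift gives

$$\mathbb E_m(U_t-1)^2\lesssim\sum_{i<t}\mathbb E_m[U_i^2d_i^2]\lesssim D+\varepsilon^2\sum_{i<t}\mathbb E_m(U_i-1)^2 .$$

Since $s\varepsilon^2\le1$, Grönwall's inequality yields $\mathbb E_m(U_t-1)^2\lesssim D$. By (2) and Cauchy–Schwarz,

$$|\mathbb E_mH+1-\mathbb E_pw|\lesssim\varepsilon D+\sum_{t<s}\mathbb E_m\big|(U_t-1)b_t\big|\lesssim\varepsilon\sqrt s\,D .\qquad∎$$

### B.3 One round

Suppose $g$ has energy at most $E$, where $1\le E\lesssim n\varepsilon^2$. Let $\ell$ be the largest power of two not exceeding $n\varepsilon/E$. Then $1/\varepsilon\lesssim\ell\le\varepsilon^{-2}$.

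At leaves set $\hat V=V=\theta\cdot f$. At depth $t<n$ apply (1), taking $s$ to be the largest power of two that divides $t$ and is at most $\ell$.

**Lemma 3.** Everywhere $|e|\lesssim\sqrt{\beta E}\log n$. From every node,

$$\mathbb E_m\sum_t\big(e(v_{t+1})-e(v_t)\big)^2\lesssim\beta E\log^4n .$$

*Proof.* Consider the nodes whose depths are divisible by $s$. Let $S_s$ be the maximum of $|e|$ over them. Let $X_s^2$ be the maximum, over such starting nodes, of the $m$-expected sum of squared increments of $e$ in steps of length $s$.

First take $s=\ell$, and let $A$ be the corresponding maximum of $\mathbb E_m\sum|R|$. Since $e$ vanishes at leaves, $S_\ell\le A$. Telescoping $e^2$ gives

$$\mathbb E_m\sum(\Delta e)^2=-e(v)^2+2\,\mathbb E_m\sum eR\le2A^2 .$$

Summing Lemma 2 over at most $n/\ell$ segments and applying Cauchy–Schwarz,

$$A\lesssim\frac{n\varepsilon^2}{\sqrt\ell}+\varepsilon\sqrt\ell\,E+\sqrt\beta\,(\sqrt E+X_\ell)\lesssim\sqrt{\beta E}+\sqrt\beta\,A .$$

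As $\beta=o(1)$, we obtain $S_\ell,X_\ell\lesssim\sqrt{\beta E}$.

Now pass from $2s$ to $s<\ell$. At odd multiples of $s$, Lemma 2 gives $|R|\lesssim\sqrt{\beta E}+\sqrt\varepsilon\,S_{2s}$. Thus $S_s\le(1+O(\sqrt\varepsilon))S_{2s}+O(\sqrt{\beta E})$, and $S_1\lesssim\sqrt{\beta E}\log n$.

To bound $X_s$, first replace $e$ by $e-R$ at the odd multiples of $s$. This inserts conditional expectations between the values on the coarser grid. By orthogonality, the expected sum of squares is unchanged. If the path starts at an odd multiple, its first increment adds at most $S_1^2$.

Each $R$ enters at most two increments. By Lemma 2 and $D\le E$,

$$\mathbb E_m\sum R^2\lesssim n\varepsilon^4+\varepsilon^2sE^2+\varepsilon(E+X_{2s}^2+S_1^2)\lesssim\beta E+\varepsilon(X_{2s}^2+S_1^2).$$

The triangle inequality gives $X_s\le(1+O(\sqrt\varepsilon))X_{2s}+O(\sqrt{\beta E}\log n)$. Iterating over the $O(\log n)$ scales proves the lemma. ∎

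Recursion (1) is affine, so it can be evaluated without branching. Follow $\mu$ segment by segment to a leaf $\tau$, and draw one independent $w$ for each segment. The quantity

$$\theta\cdot f(\tau)-\ln g(\tau|v)+\sum(1-w)$$

has mean $\hat V(v)$. Its first two terms total $V(v)+O(n\varepsilon)$, and each $w$ has bounded second moment, so its variance is $O(n^2)$. We can therefore estimate $\hat V(v)$ within $1/n$ using polynomially many calls and entries of $q$ and $g$.

Form the new guide as in Algorithm 1, with clipping radius $c_0\varepsilon$. Clipping cannot increase its log-odds error, which is therefore at most $|e(v1)-e(v0)|+2/n$. Its local error satisfies

$$d(v)^2\lesssim p(0|v)p(1|v)\big(|e(v1)-e(v0)|+2/n\big)^2\lesssim\mathrm{Var}_{a\sim m}\,e(va)+n^{-2}.$$

By Lemma 3, the new energy is $O(\beta E\log^4n)$.

### B.4 Completing the algorithm

The guide $q$ has energy $O(n\varepsilon^2)$. After $O(1/\gamma)$ rounds the energy is at most one, and another round estimates every $V(v)$ within $o(1)$. Each entry costs $n^{O(1/\gamma)}$ calls.

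Return to the unpruned tree, with the empty prefix as root. Give the edge above $v$ the weight $e^{\hat V(v)}$, which is exact at leaves, and run the lazy random walk. The root and the set of leaves each have stationary mass $\Omega(1/n)$. Conditioned on the leaves, the stationary law is $P_\theta$.

For any cut, take the side without the root and its nodes with no ancestor on that side. The edges above these nodes cross the cut, and their subtrees have volume $O(n)$ times the weight of those edges. So the conductance is $\Phi=\Omega(1/n)$. A lazy reversible chain has spectral gap at least $\Phi^2/2$ (Sinclair and Jerrum, 1989). We can thus sample $P_\theta$ within total variation $\zeta$ in $\mathrm{poly}(n,\log(1/\zeta))$ steps.

With exact samples and $\theta_0=0$, Theorem 1 gives expected excess loss $\alpha/20$ after $K=O(1+F^2\Lambda^2/\alpha^2)$ iterations. Use one sample per iteration, and make its total variation error, including table failures, at most $1/(20K)$. Markov's inequality completes the proof. ∎

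## C Proof of Theorem 3

Choose large integer constants $C_1,C_2$, and then a small constant $c_1>0$. Set

$$J=\lfloor c_1(n\varepsilon^3)^{1/9}\rfloor,\qquad k=32J,\qquad h=\lceil C_1k/\varepsilon\rceil,\qquad M=C_2Jk,$$

$$T=M^2h^3,\qquad \Gamma=\frac{M\sqrt T}{8J}=\frac{C_2k\sqrt T}{8},\qquad G=\lceil3\Gamma\rceil,\qquad \rho=\frac{h+1}{h-1}.$$

The product $J^2T$ is at most a constant times $J^9/\varepsilon^3$, so we may choose $c_1$ to ensure $16J^2T\le n/2$. Also $J\ge\ln n$. The implied constants below do not depend on $C_1$ or $C_2$.

### C.1 A walk that forgets its position

Each step of the walk carries a letter: *free*, *young* or *old*. A *coin of type* $\sigma\in\{+,-\}$ takes values $\pm1$, with the following mean.

| Letter | free | young | old |
|---|---|---|---|
| Mean | $-1/h$ | $1/h+\sigma h^{-3/2}$ | $1/h$ |

A word of $T$ letters is *admissible* if every maximal run of old letters, except possibly the first, is immediately preceded by $h$ young letters.

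A *strategy* consists of a direction $\sigma$ and a rule that makes two decisions at each step:

- whether to toss two *probes*, one of each type;
- whether to toss $k$ further coins of type $\sigma$.

The rule sees only the earlier probe outcomes, and not the word. All tossed coins are added, one at a time, to a position $z$. The strategy *succeeds* if $\sigma$ times the displacement reaches $3JG$ before it reaches $-G$.

**Lemma 4.** Some distribution over strategies succeeds with probability at least $1/3$ on every admissible word.

*Proof.* The sets of words and strategies are finite. By the minimax theorem, it suffices to handle a word drawn from a known distribution.

For the analysis, toss probes $\xi_t^\pm$ at every step. Let $w_t=-1$ for free letters and $w_t=1$ otherwise. Given the word, $\sigma\xi_t^\sigma$ has mean

$$b_t^\sigma=\sigma w_t/h+h^{-3/2}\mathbf 1[t\text{ is young}].$$

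Let $a_t^\sigma$ be the expectation of $b_t^\sigma$ given the earlier probes. Put $c_t=(a_t^+)_++(a_t^-)_+$. Since $a_t^++a_t^-\ge0$, we have $|a_t^\pm|\le c_t\le1$.

If $\psi_t$ depends only on earlier probes, then

$$\Big\|\max_{t\le T}\Big|\sum_{i\le t}\psi_i(b_i^\sigma-a_i^\sigma)\Big|\Big\|_2\le4\Big(\mathbb E\sum_t\psi_t^2\Big)^{1/2}. \tag{3}$$

To see this, write $b-a=(\sigma\xi-a)-(\sigma\xi-b)$. The first term is a martingale difference for the probe history, and the second is one for that history together with the word. Doob's inequality applies to each.

*Step 1: $\sum_t c_t\ge\Gamma$ with probability at least $0.95$.* Divide time into pairs of consecutive windows of length $h$. In the first window of a pair set $\phi_t=0$. In the second set

$$\phi_t=\frac1{2\sqrt h}\sum_{i\in\text{first window}}(\xi_i^++\xi_i^-).$$

Let $W_1,W_2$ be the sums of $w_t$ over the two windows. Given the word, this value of $\phi_t$ has mean $W_1h^{-3/2}$ and variance at most $1/2$. By Hoeffding's inequality, all $|\phi_t|\le J$ with probability $1-o(1)$.

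Let $Y$ be the number of young letters. There are three kinds of pairs.

- An entirely old pair has $W_1W_2=h^2$.
- A pair with no old letters and $y$ young ones has $W_1W_2\ge h^2-2hy$.
- Any other pair contains a boundary of an old run. There are at most $2(Y/h+1)$ such pairs, and each has $W_1W_2\ge-h^2$.

Hence $\sum W_1W_2\ge h(T/2-6Y-4h)$. Now consider

$$\sum_t\big[(6+\phi_t)b_t^++(6-\phi_t)b_t^-\big]=\frac2h\sum_t\phi_tw_t+12Yh^{-3/2}.$$

Given the word, its variance is at most $T$ and its mean is at least $h^{-3/2}(T-8h)\ge4J\Gamma$. By (3), replacing $b$ by $a$ changes it by $O(\sqrt T)$ in $L^2$. So, with probability at least $0.96$, the sum with $a$ is at least $3J\Gamma$. When all $|\phi_t|\le J$, that sum is at most $3J\sum_t c_t$. This proves Step 1.

*Step 2: the strategy.* Choose $\sigma$ uniformly. While $\sum_{i<t}c_i<\Gamma$, toss the probes, and toss the further coins exactly when $a_t^\sigma>0$. Afterwards toss nothing.

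Up to stopping, $\sigma$ times the displacement is

$$k\sum(a_i^\sigma)_++\sigma\sum(a_i^+-a_i^-)+\text{error}.$$

The middle term has absolute value at most $2(\Gamma+1)$. By (3) and Doob's inequality, the largest error has $L^2$ norm $O(k\sqrt T)=O(\Gamma/C_2)$. With probability at least $0.95$, it is at most $\Gamma/2$ for both directions.

On this event the signed displacement stays above $-G$, including within steps. If the event of Step 1 also holds, then $\sum(a_i^\sigma)_+\ge\Gamma/2$ at stopping for at least one direction. For that direction the signed displacement reaches $k\Gamma/2-G\ge3JG$. The success probability is at least $0.9/2$. ∎

Run $J$ *phases* of $T$ steps, starting from an integer $|z|\le G$. The first step of each phase draws a fresh strategy from Lemma 4. In phase $j$, all tossing stops as soon as $|z|=(j+1)G$. A successful strategy takes every starting position $|z|\le jG$ to the same barrier. We have proved:

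**Reset property.** For each phase and admissible word, the law of the final position dominates $\frac13$ times a probability law that does not depend on the starting position.

The *state* of the walk consists of $z$, the current strategy, and the coins of the current phase. Write $K^{\rm free},K^{\rm young},K^{\rm old}$ for its transition kernels at a given step. Then

$$K^{\rm old}/K^{\rm free}=\rho^{\Delta z}.$$

The ratio $K^{\rm young}/K^{\rm old}$ is a product of at most $k+2$ factors of the form $1+O(h^{-3/2})$. For large $C_1$, both ratios to $K^{\rm free}$ lie in $[1/2,2]$.

### C.2 The constraint and its sampler

Group the first actions into $JT$ blocks of $16J$ bits. They form a tree with $B=2^{16J}$ children per node. Give the root a position $|z_0|\le G$, and draw the states of each node's children independently from $K^{\rm free}$.

At least $n/2$ actions remain. Below a bottom node with position $z$, declare the lexicographically first $\lceil2^{n/4}\rho^z\rceil$ suffixes feasible. There are enough suffixes, and rounding is negligible, because $|z|\ln\rho=O(T)=o(n)$.

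By Hoeffding's inequality, the following holds with probability at least $1-e^{-n}$. At every node, each of the two ratios to $K^{\rm free}$ averages to $1\pm n^{-2}$ over the children. Call such a tree *good*. By backward induction, its number of feasible strings is

$$N\rho^{z_0}e^{O(1/n)},\qquad N=2^{n/4}B^{JT}. \tag{4}$$

Prefixes that reach the bottom level are answered exactly. For a shorter prefix, the sampler proceeds as follows.

1. It completes any unfinished block uniformly, reaching a node $v$.
2. It descends, choosing each child with probability proportional to $K^{\rm young}/K^{\rm free}$ for the first $h$ levels, and to $K^{\rm old}/K^{\rm free}$ afterwards.
3. It appends a uniform feasible suffix.

In step 2 it tracks $\lambda$, the sum of $\ln(K^{\rm young}/K^{\rm old})$ over its young steps. If $|\lambda|$ exceeds $\varepsilon/8$, it switches to old steps early. Thus $|\lambda|\le\varepsilon/4$.

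On a good tree, the powers of $\rho$ telescope. Each feasible completion has probability proportional to $\rho^{-z(v)}e^{\lambda+O(1/n)}$. Positions of siblings differ by at most $2(k+2)$. So any two completions have probabilities within a factor

$$\exp\big(\varepsilon/2+O(\varepsilon/C_1)+O(1/n)\big)\le\delta,$$

and the procedure is a $\delta$-sampler for uniform completions.

We also allow a *plain call*, which starts at the root and uses only old steps. On a good tree its output is uniform within a factor $e^{O(1/n)}$.

### C.3 The root position is hidden

**Lemma 5.** Take at most $n^3$ independent trees with arbitrary root positions in $[-G,G]$. The transcript of any $\nu\le e^{J/5}$ adaptive calls, ordinary or plain, is within $o(1)$ in total variation of a law that does not depend on the root positions.

*Proof.* Reveal states only when they are first needed. Implement step 2 by rejection: propose a uniform child and accept it with probability half the relevant kernel ratio.

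Compare this with an ideal experiment in which:

- every proposal receives a fresh state from $K^{\rm free}$;
- rejected proposals are forgotten;
- the sampler never switches early;
- the experiment stops if an accepted child is already stored.

The experiments agree until a proposal hits a previously touched node, a completed prefix passes through a rejected node, or an early switch occurs.

In the ideal experiment, each proposed index is uniform among $B$ values, and the rejected indices are independent of everything else. At most $\nu n$ nodes are stored, and the number of proposals has second moment $O(\nu^2n^2)$. So the two collision events have probability $O(\nu^2n^2/B)=o(1)$.

In each call, $\lambda$ is a sum of at most $(k+2)h$ terms of size $O(h^{-3/2})$ and conditional mean $O(h^{-3})$. Azuma's inequality bounds the probability of an early switch by $2e^{-\Omega(C_1^2k)}\le e^{-J}$. It therefore suffices to study the ideal experiment.

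There, each call adds a downward path whose edges carry letters, and states evolve by the corresponding kernels. An ordinary call adds free edges, then up to $h$ young edges, then old edges. A plain call adds old edges from the root. Every path from a root concatenates initial parts of such paths, so its word in each phase is admissible. Answering a call requires the position of just one bottom node.

We now generate positions backward, on request. Consider one phase below a node $v$ at the start of that phase.

- At the first request for an end-of-phase position, use the reset property. With probability $1/3$, answer without reading $z(v)$. Otherwise request $z(v)$ and draw from the residual law.
- At a request for any further node, request $z(v)$ and draw from the conditional law given $z(v)$ and the earlier answers.

For each value of $z(v)$, this reproduces the interaction exactly. Indeed, new edges and requests depend on the internal states of the phase only through earlier answers. We may therefore make this replacement phase by phase, from the last to the first.

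Let $p_i$ be the probability that at least $i$ distinct end-of-phase nodes below $v$ are requested. The probability that $z(v)$ is requested is at most

$$\tfrac23p_1+\min\{p_2,\tfrac13p_1\}\le\tfrac34(p_1+p_2).$$

Summing over $v$, the expected number of requested nodes falls by a factor $3/4$ with each phase. The probability that any root is read is at most $\nu(3/4)^J=o(1)$. Until a root is read, the experiment does not depend on the root positions. ∎

### C.4 The IRL instance

Choose an integer $z_*\le G$ such that $\varepsilon'=z_*\ln\rho$ lies in $[(1-2/J)\varepsilon,(1-1/J)\varepsilon]$. This is possible because $\ln\rho\le\varepsilon/J$ and $G\ge h$.

Let $d=n^3$. Draw independent $r_1,\dots,r_d$, each equal to $e^{\varepsilon'}$ with probability $1/(1+e^{\varepsilon'})$ and to $e^{-\varepsilon'}$ otherwise. Then $\mathbb Er_i=1$ and $\mathbb E\ln r_i=-\kappa(e^{\varepsilon'})$.

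There are two kinds of start states. Let $\mathbf e_i$ denote the standard basis of $\mathbb R^d$.

- *Main state* $i\le d$ carries an independent tree with $\rho^{z_0}=r_i$. Its trajectories have feature vector $\mathbf e_i$.
- Each of $2d$ *auxiliary states* has only the all-zero continuation. Their feature vectors are $\pm F\mathbf e_i$, where $F=\ln(Nd)/(2\varepsilon)$.

The demonstrations are the all-zero trajectories from the main states. They are always feasible, and $\bar f=\mathbf 1/d$. With probability $1-o(1)$, all trees are good.

Give main state $i$ the weight $Ne^{\theta_i}$, and give the auxiliary states their true weights. Let $\tilde Z_\theta$ be the total weight and $\pi_\theta$ the resulting law. Neither depends on $r$.

For every $\theta$ and every main state $i$, we have $\pi_\theta(i)\le e^8/d$. This is immediate if $t=\|\theta\|_\infty\le4\varepsilon$. Otherwise some auxiliary state has weight $e^{Ft}$, and $\pi_\theta(i)\le Ne^{-Ft/2}\le1/d$.

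Call $\theta$ *balanced* if $\big|\sum_{i\le d}\pi_\theta(i)(r_i-1)\big|\le1/n$. By Hoeffding's inequality, each fixed $\theta$ is balanced with probability $1-e^{-\Omega(n)}$. For balanced $\theta$, equation (4) gives $Z_\theta=\tilde Z_\theta e^{O(1/n)}$.

*The sampler.* Given a start state, $P_\theta$ is uniform. Nonempty prefixes are therefore answered as in Section C.2, or trivially for auxiliary states.

For the empty prefix and balanced $\theta$, draw a start state from $\pi_\theta$ and, if it is a main state, make a plain call. The ratio of true to sampled probabilities is $r_ie^{O(1/n)}$ on main state $i$ and $e^{O(1/n)}$ on auxiliary states. It lies in $[1/\delta,\delta]$ because $\varepsilon-\varepsilon'\ge\varepsilon/J\gg1/n$. For unbalanced $\theta$, sample exactly.

*The learner.* Take $c$ small enough that the learner makes at most $e^{J/5}$ calls. Suppose first that the sampler uses $\pi_\theta$ for every $\theta$. By Lemma 5, the joint law of $r$ and the transcript is within $o(1)$ of a product law. A union bound shows that all queried parameters and the output $\hat\theta$ are balanced with probability $1-o(1)$.

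The actual sampler behaves identically until an unbalanced query, so the same conclusion holds for it. Jensen's inequality then gives

$$L(\hat\theta)\ge\ln\Big(N\sum_ie^{\hat\theta_i}\Big)-\frac1d\sum_i\hat\theta_i-O(1/n)\ge\ln(Nd)-O(1/n).$$

*The optimum.* At $\theta_i=-\ln r_i$, the main states have total weight $Nd\,e^{O(1/n)}$. The auxiliary states have total weight at most $2d\sqrt{Nd}$, which is negligible. With probability $1-o(1)$, Hoeffding's inequality yields

$$OPT\le\ln(Nd)+\frac1d\sum_i\ln r_i+O(1/n)\le\ln(Nd)-\kappa(e^{\varepsilon'})+O(1/n).$$

Concavity of $\tanh$ gives $\kappa(e^{\varepsilon'})\ge(1-2/J)^2\kappa(\delta)$, and $\kappa(\delta)\ge\varepsilon^2/3\gg1/n$. So the claimed bound holds with probability $1-o(1)$ over the instance and the run. By averaging, it holds for some fixed instance whose trees are all good.

Finally, $L(\theta)\ge(F-1)\|\theta\|_\infty$ and $L(0)=O(n)$. Thus $\theta^*$ exists and has polynomial norm. ∎

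## D Proof of Corollary 4

Below the threshold, Appendix B gives a nearly exact sampler for the completions of any prefix. Follow the empirically more likely action at each step, and estimate its probability within relative error $O(\alpha/n)$. The product of the reciprocals estimates $|C|$ within relative error $\alpha$, as in Jerrum, Valiant and Vazirani (1986).

Above the threshold we may assume $\varepsilon\le1$, since a more accurate sampler is still a $\delta$-sampler. Take one tree with root position $G$ or $-G$. By (4), the two counts differ by a factor $\rho^{2G}e^{O(1/n)}\ge e^{4-o(1)}$. A factor-$2$ estimate would distinguish them, which Lemma 5 rules out for $e^{J/5}$ calls. ∎
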